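# High dimensional change-point detection: how much of the complete graph is needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point detection reads the data through pairwise distances. The complete graph is the most informative choice and also the most expensive. We determine how well a change of mean can be detected from a given number of distances, when each pair may be selected after seeing the exact values of all earlier ones. For Gaussian data in dimension $d$, with $n$ observations on each side of the change and $nk$ distances, the minimax squared separation is

$$\frac{\sqrt d}{n}\Big(1+\frac{\min(n,d)}{k}\Big)^{1/2}.$$

This holds up to one logarithmic factor in every dimension, and up to a constant when $d\gtrsim n\log n$. Optimal detection therefore needs nearly as many distances as reconstruction of the whole point cloud. Two sparse graph spanning ratios with exact Fisher thresholds attain the rate. We also obtain the optimal online delay for every budget, up to logarithms.

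## 1 Introduction

Change-point detection (CPD) is used to monitor markets, biological systems and sensor networks. Many methods for such data are built on pairwise distances, since distances are available in any dimension. A detector that must keep pace with a stream cannot compare all pairs. It has to decide which pairs to compare, and one wants to know what the missing pairs cost.

Statistically, each scanning window poses a two-sample problem. Friedman and Rafsky (1979) and Chen and Zhang (2015) treat it with sparse similarity graphs. The power of such edge-count statistics is studied by Bhattacharya (2020) and, in growing dimension, by Chen (2026). Sun, Papagiannouli and Spokoiny (2022) proposed the graph spanning ratio (GSR) of the complete graph. It is pivotal, and in their experiments it is more powerful than edge counting on short windows. Papagiannouli, Sun and Spokoiny (2025) extend it to other graphs. These works leave open whether a well-chosen small set of distances could do as well as all of them.

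The closest earlier result is due to Ramdas et al. (2015). They analyse the block statistics of Zaremba et al. (2013) in high dimension, where $m$ distances give a squared separation of order $\sqrt{d/m}$. Their lower bound concerns the full sample only. Domingo-Enrich et al. (2023) bound the power of block and incomplete kernel statistics, and show that adaptive compression can beat both. A general lower bound must therefore allow adaptive choices. Such bounds are known for kernel regression and clustering on worst-case inputs (Fernández et al., 2019).

Gaussian data present a different difficulty. A distance is a real number, so it cannot be counted as a few bits. For $d<n$ the Gram matrix is singular and has no density. Its observed entries resemble independent variables only under restrictive conditions on a fixed graph (Brennan et al., 2021).

Our main contribution is a lower bound for all adaptive procedures in all dimensions. The procedure may use the time order, the exact distances and any statistic. The bound shows that the rate $\sqrt{d/m}$ is optimal for $d\ge n$, up to a logarithm. For $d\ll n$ that rate is not optimal, and a graph with a few hubs improves it by the factor $\sqrt{n/d}$. In both cases adaptivity gains at most a logarithm.

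The proof deforms the data while keeping every inspected distance fixed. Two opposite deformations cancel each other's first-order cost. This device comes from Pfister's (1981) proof of the Mermin–Wagner theorem, and Richthammer (2007) used it with deformations that depend on the configuration. The new step is a bound on the second-order cost for adaptively chosen graphs.

Section 2 describes the procedures, Section 3 states their theoretical properties, and Section 4 compares the resulting delays. The proofs are in the appendices.

## 2 Online change-point detection based on incomplete graphs

We observe $Y_1,Y_2,\ldots\in\mathbb R^d$ under the following model.

**Assumption 1 (Constant variance).** The observations are independent, and $Y_i\sim\mathcal N(\mu+\delta\mathbf 1\{i\ge\tau\},\sigma^2I_d)$ with $\mu,\delta,\sigma$ unknown.

We test $H_0:\delta=0$ against $H_1:\|\delta\|\ge\rho\sigma$. A *window* consists of $Y_1,\dots,Y_{2n}$ with $\tau=n+1$.

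### 2.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. We write $F_{p,q}(\lambda)$ for the Fisher distribution with noncentrality $\lambda$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For integers $k\ge4$ set

$$\psi(n,d,k)=\frac{\sqrt d}{n}\Big(1+\frac{\min(n,d)}{k}\Big)^{1/2}.$$

**Definition 2.1.** An *adaptive graph test with $m$ edges* selects at most $m$ pairs $\{i,j\}$ one after another and receives each $\|Y_i-Y_j\|$ exactly. It then accepts or rejects. Each selection and the final decision are measurable functions of the earlier answers and of an independent random seed.

Every inspected distance counts, including those used only to construct a graph.

### 2.2 Graph spanning ratios on blocks and hubs

For a finite set $\mathcal A$ of points, let $W(\mathcal A)$ be the sum of the squared distances over its unordered pairs. Given $g$ pairs of disjoint sets $(\mathcal L_a,\mathcal R_a)$, each set having $b$ points, define the pooled GSR

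$$R=(b-1)\,\frac{\sum_a\big[W(\mathcal L_a\cup\mathcal R_a)-2W(\mathcal L_a)-2W(\mathcal R_a)\big]}{\sum_a\big[W(\mathcal L_a)+W(\mathcal R_a)\big]}.$$

For $g=1$ and $b=n$, this is an affine function of the mean ratio of Sun et al. (2022). Let $n\ge2$. We use one of two graphs, each with at most $nk$ edges.

**Block graph, for $d>n/4$.** Put $b=\min(n,\lfloor k/2\rfloor)$ and $g=\lfloor n/b\rfloor$. Take $g$ disjoint blocks $\mathcal L_a$ from the left half of the window and $g$ disjoint blocks $\mathcal R_a$ from the right half. Join all pairs inside each $\mathcal L_a\cup\mathcal R_a$ and compute $R$.

**Hub graph, for $d\le n/4$.** Put $h=\min(d,\lfloor k/2\rfloor-1)$ and join the hubs $Y_1,\dots,Y_{h+1}$ to all points. Let $\Pi$ be the orthogonal projection onto the span of $Y_2-Y_1,\dots,Y_{h+1}-Y_1$. By polarization, the edge lengths determine all distances between the points $\Pi Y_i$. Compute $R$ from these projected points, with $g=1$ and $b=n-h-1\ge n/2$ non-hub points from each half.

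The second test is a random projection test in the spirit of Lopes et al. (2011), with the projection supplied by the hubs.

### 2.3 Thresholds for the online detection

Both ratios have Fisher laws under $H_0$ (Proposition 3.1), so no training sample is needed.

**Algorithm 1** (horizon $T$, target delay $n$, budget $k$).

1. Cut the stream into segments of length $n'=\lfloor n/2\rfloor$, and choose the graph of Section 2.2 for $(n',d,k)$. In the hub case, the first $h+1$ observations serve as hubs throughout.
2. At the end of segment $j\ge4$, compute $R$ with segments $j-2$ and $j$ as the two halves.
3. Raise the alarm if $R$ exceeds its upper $1/(10T)$ null quantile.

An arriving point is compared either with the hubs, or with its own block and the corresponding block two segments earlier. It needs at most $k$ distances.

## 3 Theoretical properties

### 3.1 Properties of the sparse GSR metrics

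**Proposition 3.1 (Pivotal property).** For the block graph,

$$R\sim F_{gd,\,2g(b-1)d}\big(gb\|\delta\|^2/(2\sigma^2)\big).$$

For the hub graph, conditionally on the hubs,

$$R\sim F_{h,\,2(b-1)h}\big(b\|\Pi\delta\|^2/(2\sigma^2)\big).$$

In particular, rejecting above the upper $\alpha$ quantile of the central law gives exact level $\alpha$.

### 3.2 Quality of the tests

#### 3.2.1 Power of the test

**Theorem 3.2 (Power).** Let $n\ge2$, $k\ge4$, $\alpha\le1/4$ and $L=\log(2/\alpha)\le\gamma n$. The level-$\alpha$ test of Section 2.2 has power at least $0.9$ on $H_1$ if $\rho^2\ge C_\gamma L\,\psi(n,d,k)$.

#### 3.2.2 Minimum radius of the mean separation

The next theorem is the main result. It allows an arbitrarily long past and gives that past to the test at no cost.

**Theorem 3.3 (Minimum radius for adaptive graphs).** Consider $N$ observations, of which the last $n$ follow a possible change. Let an adaptive graph test with $m$ edges be given $\mu,\sigma,\tau$ and all the vectors $Y_i$, $i<\tau$. If it has level at most $1/4$ and power at least $3/4$ on $H_1$, then

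$$\rho^2\ge c\,\max\Big\{\frac{\sqrt d}{n},\ \frac{d}{\log(2N)\sqrt{(m+n)(n+d)}}\Big\}.$$

The first term is the classical bound for the full data (Baraud, 2002). The second term is new. The proof also covers evaluations of any kernel that depends only on $\|Y_i\|$, $\|Y_j\|$ and $\langle Y_i,Y_j\rangle$.

Fix $\alpha\le1/4$. Let $\rho_*(n,d,k)$ be the infimum of the radii at which some adaptive graph test with $nk$ edges has level $\alpha$ and power $3/4$ on a window.

**Corollary 3.4 (Minimax separation rate).** For all $n\ge2$, $d\ge1$ and $k\ge4$,

$$\frac{c\,\psi(n,d,k)}{\log n}\le\rho_*^2(n,d,k)\le C_\alpha\,\psi(n,d,k).$$

If $d\ge Cn\log n$, the lower bound holds without the logarithm.

Thus the complete-graph rate $\sqrt d/n$ requires order $n\min(n,d)/\log^2n$ distances. For comparison, order $n\min(n,d)$ distances determine the whole window up to isometry: use $d+1$ hubs, or all pairs.

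For $k\le d\le n$ we have $\psi\asymp d/(n\sqrt k)$. The same rate arises when each observation is separately encoded in $k$ bits using shared randomness (Acharya et al., 2020; Szabó et al., 2023). Those bounds do not apply here, since a distance is an exact function of two observations.

#### 3.2.3 Delay of the online detection

An *online detector* may at time $t$ adaptively evaluate any distances among $Y_1,\dots,Y_t$. It raises its alarm at a time $\hat\tau$. We say that it has *budget $k$ and delay $n$ at radius $\rho$* if the following hold for all $\mu$ and $\sigma$.

**D1.** Under $H_0$, $\mathbb P(\hat\tau\le T)\le1/10$.

**D2.** Under $H_0$, the expected number of distances evaluated up to time $T$ is at most $kT$.

**D3.** Under $H_1$, $\mathbb P(\tau\le\hat\tau<\tau+n)\ge3/4$ whenever $T/2<\tau\le T-n+1$.

Condition D2 lets the detector save its budget and spend it when it suspects a change.

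**Theorem 3.5 (Online detection).** Let $k\ge4$ and $1\le n\le T/3$.

1. If some detector satisfies D1–D3, then $\rho^2\ge c\,\psi(n,d,k)/\log T$.
2. If $n\ge\log(20T)$ and $\rho^2\ge C\,\psi(n,d,k)\log T$, then Algorithm 1 satisfies D1–D3.

## 4 Comparison of detection power

We compare the graphs by solving $\psi(n,d,k)\asymp\rho^2$ for $n$. Put $n_0=\sqrt d/\rho^2$, the delay of the complete graph. In the range of Theorem 3.5, and up to powers of $\log T$, the optimal delays are as follows.

| Budget | Optimal delay | Attained by |
|---|---|---|
| $k\ge\min(n_0,d)$ | $\sqrt d/\rho^2$ | complete graph, or $d+1$ hubs |
| $k<\min(n_0,d)$ and $k\rho^4\ge1$ | $d/(k\rho^4)$ | block graph |
| $k<\min(n_0,d)$ and $k\rho^4<1$ | $d/(\sqrt k\,\rho^2)$ | hub graph |

For example, shift every coordinate by $d^{-1/3}\sigma$, the scaling in the experiments of Sun et al. (2022). The optimal delay is then $d^{1/6}+d^{1/3}/k$. A bounded budget squares the delay of the complete graph, however the pairs are chosen.

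A change of the scalar variance is much cheaper. Disjoint pairs within each half already give a Fisher variance ratio with $\lfloor n/2\rfloor d$ degrees of freedom per side, against $(n-1)d$ for the complete graph.

## Conclusion

We have determined the trade-off between the number of inspected distances, the size of a detectable change of mean and the detection delay. When the dimension exceeds the window length, the complete graph is essentially necessary for optimal power. In lower dimension about $d$ distances per observation suffice, and no adaptive rule manages with substantially fewer.

We have not removed the logarithm in Corollary 3.4 for $d<Cn\log n$, nor those in Theorem 3.5. The bounds concern access through distances. They are not running-time bounds for algorithms that work with coordinates.

## Appendix A. Properties of the sparse graph spanning ratios

We use three standard facts.

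**(F1)** For $x>0$, $\mathbb P(\chi^2_p\ge p+2\sqrt{px}+2x)\le e^{-x}$ (Laurent and Massart, 2000). Chernoff's bound gives $\mathbb P(\chi_p^2\le pe^{-x})\le e^{-p(x-1+e^{-x})/2}$. In particular, $\mathbb P(\chi_p^2\le ap)\le\sqrt{ea}$ for $0<a\le1/e$.

**(F2)** The least singular value of a $D\times v$ standard Gaussian matrix, $v\le D$, is at most $\sqrt D-\sqrt v-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** For a real matrix $\Theta$ and vectors $w_i$ of norm at most one,

$$\sum_{i,j}\Theta_{ij}\langle w_i,w_j\rangle\le2\max_{\xi_i,\zeta_j\in\{\pm1\}}\sum_{i,j}\Theta_{ij}\xi_i\zeta_j .$$

This is Grothendieck's inequality, whose constant is less than 2 (Krivine, 1979).

**Proof of Proposition 3.1.** For $b$ points, $W$ is $b$ times the sum of squares about their mean. Hence each summand in the numerator of $R$ equals $b^2\|\bar Y_{\mathcal L_a}-\bar Y_{\mathcal R_a}\|^2$, which has law $2b\sigma^2\chi_d^2\big(b\|\delta\|^2/(2\sigma^2)\big)$. Each summand in the denominator has law $b\sigma^2\chi^2_{2(b-1)d}$. All these variables are independent, which gives the first claim. Given the hubs, the projected non-hub points satisfy Assumption 1 in dimension $h$ with shift $\Pi\delta$. This gives the second claim. ∎

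**Proof of Theorem 3.2.** Let $p,q,\lambda$ be the parameters in Proposition 3.1. In both cases $q\ge\max(p,n/2)$, so $L\le2\gamma q$. By (F1), with probability at least $1-\alpha$,

$$\chi_p^2/p\le1+4L/\sqrt p,\qquad q/\chi_q^2\le1+C_\gamma\sqrt{L/q}.$$

The threshold is therefore at most $1+C_\gamma L/\sqrt p$. By Chebyshev's inequality, with probability at least $0.95$,

$$\chi_p^2(\lambda)\ge p+\lambda/2-C\sqrt p,\qquad \chi^2_q/q\le1+C/\sqrt p.$$

So the power is at least $0.95$ once $\lambda\ge C_\gamma L\sqrt p$.

For blocks, $\lambda\ge n\rho^2/4$ and $p\le nd/b$. It suffices that $\rho^2\ge C_\gamma L(\sqrt d/n)\sqrt{n/b}$. Here $n/b\le1+3n/k$ and $n\le4\min(n,d)$.

For hubs, the range of $\Pi$ is a uniformly distributed subspace of dimension $h$. By (F1) and Markov's inequality, $\|\Pi\delta\|^2\ge ch\|\delta\|^2/d$ with probability at least $0.95$. It then suffices that $\rho^2\ge C_\gamma L(\sqrt d/n)\sqrt{d/h}$. Here $d/h\le1+5d/k$. ∎

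## Appendix B. Minimum radius of the mean separation

Let $\Psi$ map an event $\mathcal E$ injectively into the same probability space. We say that $\Psi$ has *log-weight* $\ell$ if $\mathbb P(\Psi(\mathcal A))=\mathbb E[\mathbf 1_{\mathcal A}e^\ell]$ for all events $\mathcal A\subset\mathcal E$. Then $\mathbb E[\mathbf 1_{\mathcal E}e^\ell]\le1$, so

$$\mathbb P(\mathcal E,\ \ell>x)\le e^{-x}.\tag{B.1}$$

### B.1 Deformation of a fixed sparse graph

Fix a graph whose vertices $j$ carry vectors $z_j\in\mathbb R^D$. Let $U_i$ consist of $i$ and its neighbours, and put $k_i=|U_i|$. Let $V$ be a set of vertices with $k_i\le r\le D$. The vectors outside $V$ are held fixed, and $z=(z_i)_{i\in V}$ is standard Gaussian.

Let $Z_i$ be the matrix with columns $z_j$, $j\in U_i$, and put $\Gamma_i=Z_i^\top Z_i$. Let $\mathcal O_a$ be the set of $z$ for which every $Z_i$, $i\in V$, has least singular value greater than $a\sqrt D$. Define the *stress matrix* by

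$$\Theta_{ij}=(D-k_i-1)(\Gamma_i^{-1})_{ij}-\mathbf 1\{i=j\},\qquad i\in V,\ j\in U_i,$$

with all other entries zero. Put

$$\Xi=\max_{\xi,\zeta\in\{\pm1\}^V}\sum_{i,j\in V}\Theta_{ij}\xi_i\zeta_j .$$

**Lemma B.1.** Let $Q$ be a matrix whose rows outside $V$ vanish. Suppose $|Q_{ij}|\le t$ and $\eta:=tr/D\le1/200$. There is a smooth injection of $\mathcal O_{1/2}$ that moves only the vectors in $V$ and adds $Q_{ij}+Q_{ji}$ to $\langle z_i,z_j\rangle$ whenever $i=j$ or $\{i,j\}$ is an edge. Its log-weight satisfies

$$\ell\ge\langle\Theta,Q\rangle-C_1t^2\,\frac rD\,(|V|+\Xi),\tag{B.2}$$

where $\langle\Theta,Q\rangle=\sum_{i,j}\Theta_{ij}Q_{ij}$ and $C_1$ is absolute. For $Q=0$ the map is the identity.

**Proof.** *Construction.* Let $z\in\mathcal O_{1/4}$ and $R_i=Z_i\Gamma_i^{-1}$, so that $\|R_i\|\le4/\sqrt D$. Set $w_j=0$ for $j\notin V$, and consider the equation $w=\Phi(z,w)$, where

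$$\Phi(z,w)_i=R_if_i,\qquad f_i=\big(Q_{ij}-\tfrac12\langle w_i,w_j\rangle\big)_{j\in U_i},\qquad i\in V.$$

Put $\kappa=8t\sqrt{r/D}$. On the ball $\max_i\|w_i\|\le\kappa$ we have $|f_{ij}|\le t+32t\eta\le2t$. Thus $\Phi(z,\cdot)$ preserves this ball. Its Lipschitz constant there, in the same norm, is at most $4\kappa\sqrt{r/D}=32\eta$. It has a unique fixed point $w(z)$ in the ball, which is smooth by the implicit function theorem.

Our map is $z\mapsto z+w(z)$. Since $\langle w_i,z_j\rangle=f_{ij}$ for $i\in V$ and $j\in U_i$, expanding $\langle z_i+w_i,z_j+w_j\rangle$ gives the required increment.

*Derivatives.* Put $a_i=\Gamma_i^{-1}f_i=R_i^\top w_i$, so that $\|a_i\|\le4\kappa/\sqrt D$. Let $P_i$ project onto the orthogonal complement of the columns of $Z_i$. Differentiating $R_i$ gives

$$\Phi_z[\dot z]_i=P_i\dot Z_ia_i-R_i\dot Z_i^\top w_i .$$

For $j\in U_i\cap V$, the $(i,j)$ block of $\Phi_z$ is therefore $a_{ij}P_i-(R_ie_j)w_i^\top$. Using also $\sum_i\|\dot Z_i\|_F^2\le r\|\dot z\|^2$, we get

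$$\|\Phi_z\|\le64\eta,\qquad\|\Phi_z\|_F^2\le32|V|\kappa^2,\qquad\operatorname{tr}\Phi_z=\sum_{i\in V}(D-k_i-1)a_{ii}.$$

The derivative of $f_{ij}$ in a direction $\dot w$ is at most $\kappa(\|\dot w_i\|+\|\dot w_j\|)/2$ in absolute value. There are at most $r|V|$ entries $f_{ij}$. Hence

$$\|\Phi_w\|\le32\eta,\qquad\|\Phi_w\|_F^2\le16|V|\kappa^2r/D .$$

From $\nabla w=\Phi_z+\Phi_w\nabla w$ we conclude that

$$\|\nabla w\|\le\tfrac12,\qquad\|\nabla w\|_F^2\le C|V|\kappa^2,\qquad|\operatorname{tr}\nabla w-\operatorname{tr}\Phi_z|\le C|V|\kappa^2 .$$

*Injectivity.* Suppose $z,z'\in\mathcal O_{1/2}$ have the same image. Then $\|Z_i-Z_i'\|\le2\kappa\sqrt r=16\eta\sqrt D$, so the segment between them lies in $\mathcal O_{1/4}$. Thus $\|z-z'\|=\|w(z)-w(z')\|\le\|z-z'\|/2$, and $z=z'$.

*Log-weight.* By change of variables,

$$\ell=-\langle z,w\rangle-\tfrac12\|w\|^2+\log\det(I+\nabla w).$$

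For $\|E\|\le1/2$, the power series gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Moreover $\langle z,w\rangle=\sum_if_{ii}$. Therefore

$$\ell\ge\sum_{i,j}\Theta_{ij}f_{ij}-C|V|\kappa^2=\langle\Theta,Q\rangle-\frac12\sum_{i,j\in V}\Theta_{ij}\langle w_i,w_j\rangle-C|V|\kappa^2 .$$

By (F3), the middle term is at least $-\kappa^2\Xi$. ∎

### B.2 Reductions for Theorem 3.3

Take $\mu=0$ and $\sigma=1$, and put

$$\varepsilon=2000\rho^2/d,\qquad\Lambda=\log(1000N),\qquad M=n+2m.$$

*The classical term.* Draw $\delta\sim\mathcal N(0,\varepsilon I_d)$. By (F1), $\|\delta\|\ge\rho$ with probability at least $0.96$. The test then rejects with probability at least $0.72$. The Kullback divergence of this mixture from the null is

$$\frac d2\big(n\varepsilon-\log(1+n\varepsilon)\big)\le\frac{dn^2\varepsilon^2}{4}.$$

Pinsker's inequality gives $\rho^2\ge c\sqrt d/n$.

*The queries.* Let $\mathcal P$ be the set of post-change indices. We let the test query the Gram matrix. It first reads the diagonal entries in $\mathcal P$, then at most $m$ other entries with an index in $\mathcal P$. This simulates the distance queries. Extend its rules to arbitrary symmetric input matrices, keeping the same budget.

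Let $G$ be the graph of the queried pairs. Then $\sum_{i\in\mathcal P}k_i\le M$. Induction on the queries gives the following.

**Replay property.** Fix the seed and the pre-change vectors. If a second input matrix agrees with a first on all entries read from the first, both runs produce the same graph and the same decision.

*Three experiments.* Let $p=\lceil d/2\rceil$. For $i\in\mathcal P$ take independent $A_i,B_i\sim\mathcal N(0,I_p/2)$, and put

$$S=\sum_{i\in\mathcal P}A_i,\qquad u=\varepsilon S,\qquad X_i=A_i+B_i+u .$$

In experiments $-$, $0$ and $+$, the first $p$ coordinates of a post-change point are $X_i-u$, $X_i$ and $X_i+u$, respectively. All other coordinates and all pre-change points are independent standard Gaussians, common to the three experiments. For $j\notin\mathcal P$, let $X_j$ be the first $p$ coordinates of $Y_j$. A sample point $\omega$ collects these independent Gaussian variables and the seed.

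Experiment $-$ is the null. In experiment $+$, each of the first $p$ coordinates has covariance $I_n+\theta\mathbf 1\mathbf 1^\top$ across $\mathcal P$, where $\theta=2\varepsilon(1+\varepsilon n)$. This is the mixture over $\delta\sim\mathcal N(0,\theta I_p)$. Since $\theta p\ge2000\rho^2$, the decision $\phi$ again satisfies $\mathbb P_+(\phi=1)\ge0.72$, while $\mathbb P_-(\phi=1)\le0.25$. Hence

$$\sum_{e\in\{0,1\}}\sqrt{\mathbb P_-(\phi=e)\,\mathbb P_+(\phi=e)}<0.9.\tag{B.3}$$

From now on, $G=G(\omega)$ is the graph produced in experiment $0$.

*Degree levels.* Put

$$J=\lceil\log_2N\rceil+1,\qquad D=\lfloor d/(2J)\rfloor,\qquad K=c_0D/\Lambda,$$

where $c_0\le\min\{1/400,\,1/(4C_1)\}$ is a small absolute constant. If $K<1$, then $d\le C\Lambda^2$, and the classical term already implies the theorem. So assume $K\ge1$. Then $D\ge cd/\Lambda$.

Call $i\in\mathcal P$ *light* if $k_i\le K$ and *heavy* otherwise. Let $H$ be the set of heavy vertices, and let $s\in\{0,1\}^N$ indicate the light ones. For $r=1,2,4,\dots,2^{J-1}$, let $V_r$ be the set of light vertices with $r/2<k_i\le r$. Then

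$$|H|\le M/K,\qquad\sum_rr|V_r|\le2M,\qquad r<2\min(K,M)\ \text{ if }V_r\ne\emptyset.\tag{B.4}$$

Give each level $r$ its own block of $D$ coordinates among the last $d-p$. Let $\mathcal E_0$ be the event that, in every block, any collection of at most $K$ of the $N$ vectors has least singular value greater than $\sqrt D/2$. By (F2),

$$\mathbb P(\mathcal E_0^c)\le JN^Ke^{-D/32}\le0.01$$

for small $c_0$, because $N^K\le e^{c_0D}$ and $D\ge\Lambda/c_0$.

On $\mathcal E_0$, define $\Theta_r$ and $\Xi_r$ as in Section B.1, using the graph $G$, the set $V_r$ and the block of level $r$. They vanish for empty levels. Put $\Theta=\sum_r\Theta_r$.

Suppose that the nonzero rows of $Q$ are light, that $|Q_{ij}|\le t$, and that $tr\le D/200$ on nonempty levels. Apply Lemma B.1 in each block to the rows of $Q$ at that level. The resulting map $\Psi_Q$ adds $Q+Q^\top$ to every Gram entry that was read. It is injective on each part of $\mathcal E_0$ where $G$ is constant. By Fubini's theorem, its log-weight $\ell_Q$ on that part is the sum of the log-weights of the blocks.

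### B.3 The stress of an adaptive graph

The next lemma handles adaptivity without a union bound over graphs.

**Lemma B.2.** There is an event $\mathcal E_1\subset\mathcal E_0$ with $\mathbb P(\mathcal E_1)\ge0.98$ on which $\Xi_r\le3|V_r|$ for all $r$, and

$$s^\top\Theta s\le|H|+1+C\Lambda M/D.\tag{B.5}$$

On $\mathcal E_1$, simultaneously for all $Q$ and $t$ as above,

$$\ell_Q\ge\langle\Theta,Q\rangle-8C_1t^2M/D.\tag{B.6}$$

**Proof.** Let $Q$ be deterministic with $|Q_{ij}|\le\Lambda$. By (B.4) and the choice of $c_0$, the map $\Psi_Q$ is defined on the part of $\mathcal E_0$ where the nonzero rows of $Q$ are light.

We claim that it is injective on this whole event. Given $\Psi_Q(\omega)$, form its Gram matrix in experiment $0$, subtract $Q+Q^\top$, and run the test. By the replay property, the run produces $G(\omega)$. Parts with different graphs thus have disjoint images, which proves the claim. So (B.1) applies to $\ell_Q$.

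First take $Q=\Lambda\xi\zeta^\top$, where $\xi,\zeta\in\{0,\pm1\}^N$ have a common support of size $v\ge1$. There are at most $(4N)^v$ such pairs. By (B.1), outside an event of probability

$$\sum_{v\ge1}(4N)^ve^{-v\Lambda}<0.005,$$

each of them satisfies $\ell_Q\le v\Lambda$ whenever $\Psi_Q$ is defined. Choose the pair supported on $V_r$ that attains $\Xi_r$. Only the block of level $r$ moves, and (B.2) gives

$$\Lambda\,\Xi_r-C_1\Lambda^2\frac rD(|V_r|+\Xi_r)\le\Lambda|V_r| .$$

Since $C_1\Lambda r/D\le2C_1c_0\le1/2$, it follows that $\Xi_r\le3|V_r|$. Summing (B.2) over the levels and using (B.4) proves (B.6).

Next take $Q=\Lambda s_0s_0^\top$, where $s_0$ indicates $\mathcal P\setminus H_0$ for a deterministic set $H_0\subset\mathcal P$. Outside an event of probability

$$\sum_{v\ge0}N^ve^{-(v+1)\Lambda}<0.005,$$

each of these satisfies $\ell_Q\le(|H_0|+1)\Lambda$ whenever defined. Choosing $H_0=H$ and applying (B.6) gives (B.5). ∎

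### B.4 Proof of Theorem 3.3

Put $x=\varepsilon^2\Lambda^2M(n+d)$. It remains to show that $x\ge c$. Suppose that $x$ is smaller than a suitable absolute constant. In particular, $\varepsilon n\le1$.

*Size of the translation.* Let $y_j=\langle u,X_j\rangle$. For $j\in\mathcal P$, the vector $X_j-(n^{-1}+\varepsilon)S$ is centred Gaussian, independent of $S$, with covariance at most $I_p$. For $j\notin\mathcal P$, the same is true of $X_j$. Markov's inequality and a Gaussian union bound show that, with probability at least $0.98$,

$$\|u\|^2\le100\varepsilon^2nd,\qquad\max_j|y_j|+\|u\|^2\le t:=C\varepsilon\big(d+\sqrt{nd\Lambda}\big).\tag{B.7}$$

Let $\mathcal E$ be the intersection of this event with $\mathcal E_1$, so that $\mathbb P(\mathcal E)\ge0.96$. We have $t^2M/D\le Cx$. By (B.4), nonempty levels satisfy $r\le2\sqrt{DM}$. Hence $tr/D\le C\sqrt x\le1/200$.

*Two deformations.* On $\mathcal E$ put

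$$Q_\pm=\mp\,sy^\top-\tfrac12\|u\|^2ss^\top .$$

Define $\Psi_\pm$ by applying $\Psi_{Q_\pm}$ and then replacing $B_i$ by $B_i\mp u$ for every heavy $i$.

Consider experiment $\pm$ at the sample point $\Psi_\pm(\omega)$. The first $p$ coordinates of point $j$ are $X_j\pm s_ju$. Their Gram matrix equals $(\langle X_i,X_j\rangle)-Q_\pm-Q_\pm^\top$. The remaining coordinates add $Q_\pm+Q_\pm^\top$ back to every entry that was read. By the replay property, this run coincides with the run of experiment $0$ at $\omega$.

The maps $\Psi_\pm$ are injective. Indeed, the image determines $G$ through this run, and it determines $u$ because the $A_i$ are unchanged. It therefore determines the original $B_i$, then $Q_\pm$, and finally the original blocks by Lemma B.1.

For a fixed graph, $Q_\pm$ does not depend on the coordinates moved by Lemma B.1. Fubini's theorem thus gives the log-weights

$$\ell_\pm=\ell_{Q_\pm}\pm2\sum_{i\in H}\langle B_i,u\rangle-|H|\,\|u\|^2 .$$

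*Cancellation.* Apply (B.6) and average over the two signs. The terms that are odd in $u$ cancel. By (B.4), (B.5) and (B.7), on $\mathcal E$,

$$\frac{\ell_++\ell_-}2\ge-\frac{\|u\|^2}2\,s^\top\Theta s-|H|\,\|u\|^2-\frac{8C_1t^2M}D\ge-Cx .$$

Let $\mathcal A_e$ be the part of $\mathcal E$ where experiment $0$ gives the decision $e$. Experiment $\pm$ gives the same decision on $\Psi_\pm(\mathcal A_e)$. Hence $\mathbb P_\pm(\phi=e)\ge\mathbb E[\mathbf 1_{\mathcal A_e}e^{\ell_\pm}]$. The Cauchy–Schwarz inequality yields

$$\sum_e\sqrt{\mathbb P_-(\phi=e)\,\mathbb P_+(\phi=e)}\ge\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{(\ell_++\ell_-)/2}\big]\ge0.96\,e^{-Cx}.\tag{B.8}$$

For small $x$ this contradicts (B.3). Thus $x\ge c$, which is the second term of the theorem. ∎

### B.5 Proof of Corollary 3.4

The upper bound is Theorem 3.2 with $\gamma=L$. For the lower bound, take $N=2n$ and $m=nk$ in Theorem 3.3, and use $nd/(n+d)\ge\min(n,d)/2$.

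Now let $d\ge Cn\log n$, and suppose that $x=\varepsilon^2Md$ is small. Here the test is given only the $N$ diagonal Gram entries and its $m$ queries. Keep the experiments $\pm$. Let $\Sigma_\pm$ be the Gram matrices of their first $p$ coordinates. Let $\Omega$ be the Gram matrix of the other $D'=d-p$ coordinates.

Run the test on $(\Sigma_++\Sigma_-)/2+\Omega$. Let $\Delta$ equal $(\Sigma_+-\Sigma_-)/2$ on the entries read and their transposes, and zero elsewhere. By (F2), with probability at least $0.96$ we have both (B.7) and $\Omega\succeq(D'/4)I$. On this event $\|\Delta\|_F^2\le C\varepsilon^2d^2M$. Thus $E=\Omega^{-1/2}\Delta\Omega^{-1/2}$ satisfies $\|E\|_F^2\le Cx/d$.

The maps $\Omega\mapsto\Omega\mp\Delta$ reproduce the run in experiments $\pm$, and they are injective by the replay property. The Wishart density of $\Omega$ is proportional to $(\det\Omega)^{(D'-N-1)/2}e^{-\operatorname{tr}\Omega/2}$. Hence

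$$\frac{\ell_++\ell_-}2=\frac{D'-N-1}4\log\det(I-E^2)\ge-Cx .$$

So (B.8) again contradicts (B.3). Therefore $\rho^2\ge c\sqrt{d/(nk)}$. Together with the classical term, this gives $\rho^2\ge c\,\psi(n,d,k)$. ∎

### B.6 Proof of Theorem 3.5

*Part 1.* The range $(T/2,T]$ contains at least $\lfloor T/(2n)\rfloor\ge T/(4n)$ disjoint intervals of $n$ time points. Put $m=40nk$. For such an interval $I$, let $\mathcal B_I$ be the event that the alarm falls in $I$ or that more than $m$ distances are requested during $I$.

By D1, D2 and Markov's inequality, $\sum_I\mathbb P(\mathcal B_I)\le1/10+kT/m$ under $H_0$. Some interval therefore has $\mathbb P(\mathcal B_I)\le1/5$. If the change occurs at its first point, D3 gives $\mathbb P(\mathcal B_I)\ge3/4$.

The indicator of $\mathcal B_I$ can be computed from the earlier vectors and at most $m$ further distances. Theorem 3.3 applies with $N\le T$ and gives the claim.

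*Part 2.* Condition D1 follows from Proposition 3.1 and a union bound. Condition D2 holds by construction.

For D3, let $j$ be the first segment that starts at or after $\tau$. Since $\tau>T/2\ge3n'$, we have $j\ge4$. Segment $j$ ends before $\tau+n$, while segment $j-2$ and the hubs precede the change. Apply Theorem 3.2 with $\alpha=1/(10T)$ and $\gamma=3$, noting that $\psi(n',d,k)\le3\psi(n,d,k)$. The ratio at segment $j$ exceeds its threshold with probability at least $0.9$. An alarm before $\tau$ has probability at most $0.1$, and D3 follows. ∎
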